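# A second-moment proof of strong consistency for the partial martingale difference-angle divergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bian and Zhang proved that their kernel-based estimator of the partial martingale difference-angle divergence is strongly consistent, using a uniform convergence rate for functional regression. We give a short, self-contained proof under the same assumptions. The main step is a variance bound for one quadratic form. No covering argument, vector-valued exponential inequality or limit theorem for V-statistics is needed. The proof uses only a uniformly continuous regression function, a bounded conditional variance, a box-type kernel, and a deterministic bandwidth tending to zero whose balls have uniformly comparable probabilities of order at least $(\log n)^{3/2}/n$. A separate example shows that the small ball assumption must be read uniformly.

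**Keywords:** partial conditional mean independence; functional data; strong consistency; kernel regression; quadratic form

## 1. Introduction

Let $X$, $Y$ and $Z$ take values in real separable Hilbert spaces $\mathcal X$, $\mathcal Y$ and $\mathcal Z$, with $\mathbb E\|Y\|<\infty$. The problem of partial conditional mean independence is to decide between

$$H_0:\ \mathbb E(Y\mid X,Z)=\mathbb E(Y\mid Z)\ \text{a.s.}\qquad\text{and}\qquad H_1:\ H_0\text{ fails}. \tag{1.1}$$

For the problem without $Z$, [1] introduced the martingale difference divergence, [2] carried it over to functional data, and [3] gave a kernel version. For the problem with $Z$, [4] defined a partial divergence for random vectors. [5] studied a statistic built from density-weighted regression residuals and proved its consistency in probability when $Z$ is Euclidean. Bian and Zhang [6] introduced the partial martingale difference-angle divergence (pMDAD), for which all three variables may be functional. Their main result, Theorem 2 of [6], is the almost sure convergence of its estimator.

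The proof in [6], the only one we know of, splits the estimator into four terms. One is treated by the strong law for V-statistics. The other three are controlled by the uniform convergence rate of [7] for kernel regression with functional response. The difficulty lies in that rate, which requires entropy conditions and conditional moments of all orders. [8] obtained almost sure rates at a fixed point by counting neighbours and applying a martingale Bernstein inequality.

We do not bound the regression error at any individual point. The noise part of this error, squared and averaged over the sample, is a quadratic form in the true residuals. If each observation has about $k_n$ neighbours, the off-diagonal part of the form has conditional variance $O(1/(nk_n))$. The assumptions of [6] force $k_n\ge(\log n)^{3/2}$. These variances are therefore summable, and almost sure convergence follows from second moments. The same calculation with equal weights replaces the strong law for V-statistics.

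The ingredients are familiar. Writing such a statistic as a squared norm is standard [3, 5, 9]. [9] emphasized that in-sample regression errors suffice for residual-based statistics, and [10] uses a triangle inequality like our last step. Binomial neighbour counts appear in [8], and moment bounds for quadratic forms are classical [11]. Our contribution is the observation that the plain variance bound already gives the full almost sure statement.

Section 2 recalls pMDAD and writes it as a squared norm. Section 3 states the assumptions and the theorems, and Section 4 concludes. The proofs are in the Appendix. Proposition 1 and Theorems 2 and 3 are numbered as in [6].

## 2. The divergence as a squared norm

Put $m(z)=\mathbb E(Y\mid Z=z)$ and $U=Y-m(Z)$. Fix nondegenerate centred Gaussian measures $\nu_X$ on $\mathcal X$ and $\nu_Z$ on $\mathcal Z$, with covariance operators $Q_X$ and $Q_Z$. Let

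$$\theta(x,x',z,z')=\arcsin\frac{1+\langle Q_Xx,x'\rangle+\langle Q_Zz,z'\rangle}{\sqrt{1+\langle Q_Xx,x\rangle+\langle Q_Zz,z\rangle}\,\sqrt{1+\langle Q_Xx',x'\rangle+\langle Q_Zz',z'\rangle}}. \tag{2.1}$$

**Definition 1** ([6]). *With $(X',Z',U')$ an independent copy of $(X,Z,U)$,*
$$\mathrm{pMDAD}(Y\mid X,Z)=\mathbb E[\langle U,U'\rangle\,\theta(X,X',Z,Z')].$$

Let $\nu=\nu_X\otimes\nu_Z\otimes N(0,1)$ and
$$s_{x,z}(a_1,a_2,t)=\operatorname{sgn}(\langle x,a_1\rangle+\langle z,a_2\rangle-t),\qquad \operatorname{sgn}0=-1.$$
Under $\nu$, the functions $s_{x,z}$ and $s_{x',z'}$ are the signs of two jointly Gaussian centred variables. Their correlation $\rho$ is the fraction in (2.1). After scaling, these variables are the projections of a standard planar Gaussian vector on two unit vectors at angle $\arccos\rho$. By rotation invariance, the signs differ with probability $(\arccos\rho)/\pi$. This gives Sheppard's formula [12],
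$$\int s_{x,z}s_{x',z'}\,d\nu=\frac2\pi\arcsin\rho.$$

Hence, for $u,u'\in\mathcal Y$, we have in the separable Hilbert space $L^2(\nu;\mathcal Y)$
$$\langle us_{x,z},u's_{x',z'}\rangle=\frac2\pi\langle u,u'\rangle\,\theta(x,x',z,z'),\qquad \|us_{x,z}\|=\|u\|. \tag{2.2}$$
In particular, $us_{x,z}$ is continuous in $(u,x,z)$. So $\xi=Us_{X,Z}$ is an integrable random element, and
$$\mathrm{pMDAD}(Y\mid X,Z)=\frac\pi2\|\mathbb E\xi\|^2. \tag{2.3}$$

The following proposition is needed only for Theorem 3.

**Proposition 1** ([6]). *If $\mathbb E\|Y\|<\infty$, then $\mathrm{pMDAD}(Y\mid X,Z)\ge0$, with equality exactly when $H_0$ holds.*

## 3. The empirical estimator and its strong consistency

Let $(X_i,Y_i,Z_i)$, $i\ge1$, be independent copies of $(X,Y,Z)$. Write $U_i=Y_i-m(Z_i)$ and $s_i=s_{X_i,Z_i}$. For a kernel $g$ and a deterministic bandwidth $h=h_n>0$, put
$$w_{ij}=\frac{g(\|Z_i-Z_j\|/h)}{\sum_{l=1}^ng(\|Z_i-Z_l\|/h)},\qquad \hat U_i=Y_i-\sum_{j=1}^nw_{ij}Y_j.$$
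The estimator of [6] is
$$\mathrm{pMDAD}_n(Y\mid X,Z)=\frac1{n^2}\sum_{i,j=1}^n\langle\hat U_i,\hat U_j\rangle\,\theta(X_i,X_j,Z_i,Z_j)=\frac\pi2\Big\|\frac1n\sum_{i=1}^n\hat U_is_i\Big\|^2, \tag{3.1}$$
where the second equality comes from (2.2).

Let $S$ be the support of $Z$, which is taken to be bounded in [6]. Put $\psi_z(h)=P(\|Z-z\|\le h)$. Let $\Psi(\varepsilon)$ be the logarithm of the least number of open $\varepsilon$-balls covering $S$. The assumptions of [6] are as follows.

- **(A1)** $m$ is Hölder continuous on an $\epsilon_0$-neighbourhood of $S$, for some $\epsilon_0>0$.
- **(A2)** For some $C_2$ and all $r\ge1$, $\mathbb E(\|Y\|^r\mid Z)<C_2\,r!$ a.s., where $r!=r(r-1)\cdots(r-\lfloor r\rfloor+1)$.
- **(A3)** On $S$, $\psi_z(h)=f(z)\psi(h)+o(\psi(h))$ as $h\to0$. Here $0<\inf_Sf\le\sup_Sf<\infty$, and $\psi$ is nondecreasing with $\psi(0+)=0$.
- **(A4)** $\psi$ is differentiable, with bounded derivative near $0$.
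- **(A5)** For large $n$, $\dfrac{(\log n)^2}{n\psi(h)}<\Psi\Big(\dfrac{\log n}n\Big)<\dfrac{n\psi(h)}{\log n}$.
- **(A6)** $\sum_n\exp\{(1-\epsilon_1)\Psi(\log n/n)\}<\infty$ for some $\epsilon_1>1$.
- **(A7)** $g$ has support $[0,1]$ and is bounded and Lipschitz there, with $g(1)>0$. Its derivative on $(0,1)$ is continuous, bounded and nonpositive.

**Remark 1.** The remainder in (A3) is understood to be uniform in $z$. This is implicit in [6], whose proof uses a rate that is uniform over $S$. Example 1 in the Appendix shows that the theorem would be false under the pointwise reading. The example plays no part in the proofs.

When $h\to0$, these assumptions have four immediate consequences, and we use nothing else.

- **(B1)** $\omega(h):=\sup\{\|m(z)-m(z')\|:z,z'\in S,\ \|z-z'\|\le h\}\to0$.
- **(B2)** $\mathbb E(\|U\|^2\mid Z)\le\sigma^2$ a.s., for a constant $\sigma$.
- **(B3)** There are constants $c,C>0$ and numbers $k_n$ such that, for large $n$ and all $z\in S$,
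$$k_n\ge(\log n)^{3/2},\qquad ck_n\le n\psi_z(h)\le Ck_n.$$
- **(B4)** $g_0I_{[0,1]}\le g\le\kappa g_0I_{[0,1]}$, for constants $g_0,\kappa>0$.

Indeed, (A1) gives (B1) and (A7) gives (B4). The case $r=2$ of (A2) gives (B2), since $\mathbb E(\|U\|^2\mid Z)\le\mathbb E(\|Y\|^2\mid Z)$. For (B3), take $k_n=n\psi(h)$. The two-sided bound follows from (A3), and comparing the outer terms of (A5) gives $k_n^2>(\log n)^3$.

**Theorem 2.** *Let $h\to0$. Assume (A1)–(A7), or more generally (B1)–(B4). Then*
$$\mathrm{pMDAD}_n(Y\mid X,Z)\to\mathrm{pMDAD}(Y\mid X,Z)\quad\text{almost surely.}$$

The behaviour under a fixed alternative follows at once.

**Theorem 3.** *If the assumptions of Theorem 2 and $H_1$ hold, then $n\cdot\mathrm{pMDAD}_n(Y\mid X,Z)\to\infty$ almost surely, and hence in probability.*

## 4. Conclusions

Strong consistency of the pMDAD estimator follows from a binomial tail bound, one variance calculation and the scalar strong law. Assumptions (A4) and (A6), moments beyond the second, and smoothness of the kernel are not needed. Assumption (A5) enters only through $n\psi(h)\ge(\log n)^{3/2}$. Like the original theorem, the result concerns deterministic bandwidths and does not address the level of the permutation test in [6].

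## Use of AI tools declaration

This article was written by an AI system.

## Appendix

### A. The main theorem

**Lemma 1.** *Let $(V_j,D_j)$, $j\ge1$, be i.i.d., with $V_j$ in a separable Hilbert space. Assume $\mathbb E(V_1\mid D_1)=0$ and $\mathbb E(\|V_1\|^2\mid D_1)\le\sigma^2$ a.s. For each $n$, let $(w_{ij})_{i,j\le n}$ be a nonnegative matrix with row sums $1$ that is a measurable function of $D_1,\dots,D_n$. If*
$$\beta_n:=\max_j\sum_iw_{ij}^2=O\big((\log n)^{-3/2}\big)\quad\text{a.s.},$$
*then $n^{-1}\sum_i\|\sum_jw_{ij}V_j\|^2\to0$ a.s.*

*Proof.* Put $\gamma_{jl}=\sum_iw_{ij}w_{il}$. The Cauchy–Schwarz inequality gives $0\le\gamma_{jl}\le\beta_n$, and the row sums give $\sum_{j,l}\gamma_{jl}=n$. Expanding the squares,
$$\frac1n\sum_i\Big\|\sum_jw_{ij}V_j\Big\|^2\le\frac{\beta_n}n\sum_j\|V_j\|^2+R_n,\qquad R_n=\frac2n\sum_{j<l}\gamma_{jl}\langle V_j,V_l\rangle.$$
The first term on the right tends to $0$ a.s. by the scalar strong law.

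Given $\mathcal F=\sigma(D_1,D_2,\dots)$, the weights are fixed and the $V_j$ are independent and centred. The variables $\langle V_j,V_l\rangle$, $j<l$, therefore have conditional second moments at most $\sigma^4$. They are also conditionally orthogonal, because in two distinct pairs some index occurs only once. Thus
$$\mathbb E(R_n^2\mid\mathcal F)\le\frac{4\sigma^4}{n^2}\sum_{j<l}\gamma_{jl}^2\le\frac{2\sigma^4\beta_n}{n}.$$
The right side is a.s. summable in $n$. Hence $\sum_nR_n^2<\infty$ a.s., and $R_n\to0$ a.s. ∎

**Proof of Theorem 2.**

*Step 1: The weights.* A binomial variable $B$ with mean $\lambda$ satisfies $\mathbb Eu^B\le e^{\lambda(u-1)}$ for $u>0$. Markov's inequality with $u=1/2$ and $u=2$ gives the usual Chernoff bound
$$P(B\notin[\lambda/2,2\lambda])\le(2/e)^{\lambda/2}+(e/4)^\lambda\le2e^{-\lambda/8}.$$

Let $d_i=\#\{j\le n:\|Z_i-Z_j\|\le h\}$. Given $Z_i$, the count $d_i-1$ is binomial. By (B3), its mean lies in $[ck_n/2,Ck_n]$ for large $n$, and $\sum_nne^{-ck_n/16}<\infty$. A union bound and the Borel–Cantelli lemma show that, almost surely, for all large $n$,
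$$ck_n/4\le d_i\le2Ck_n+1\qquad(1\le i\le n).$$
By (B4), $w_{ij}\le\kappa I(\|Z_i-Z_j\|\le h)/d_i$. Hence
$$\max_j\sum_iw_{ij}^2\le\frac{\kappa^2\max_jd_j}{\min_id_i^2}=O(1/k_n)=O\big((\log n)^{-3/2}\big)\quad\text{a.s.}$$

*Step 2: The residuals.* The rows of $(w_{ij})$ sum to $1$, so
$$U_i-\hat U_i=\sum_jw_{ij}\{m(Z_j)-m(Z_i)\}+\sum_jw_{ij}U_j.$$
The first sum has norm at most $\omega(h)$. By (B2) and Step 1, Lemma 1 applies to $(V_j,D_j)=(U_j,Z_j)$. Together with (B1), it gives
$$\Delta_n:=\frac1n\sum_i\|\hat U_i-U_i\|\le\omega(h)+\Big(\frac1n\sum_i\Big\|\sum_jw_{ij}U_j\Big\|^2\Big)^{1/2}\to0\quad\text{a.s.}$$

*Step 3: The statistic.* By (2.2) and the triangle inequality,
$$\Big\|\frac1n\sum_i\hat U_is_i-\mathbb E\xi\Big\|\le\Delta_n+\Big\|\frac1n\sum_j(U_js_j-\mathbb E\xi)\Big\|.$$
The last term tends to $0$ a.s. by Lemma 1, applied with $V_j=U_js_j-\mathbb E\xi$, constant $D_j$, and all weights equal to $1/n$, so that $\beta_n=1/n$. The theorem follows from (2.3) and (3.1). ∎

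### B. The companion statements

**Proof of Proposition 1.** Nonnegativity follows from (2.3). Write $W=(X,Z)$. Under $H_0$ we have $\mathbb E(U\mid W)=0$, so $\mathbb E\xi=0$.

Conversely, suppose $\mathbb E\xi=0$. Fix $y\in\mathcal Y$ and put $\eta=\langle U,y\rangle$. Since $\mathbb E\eta=0$, Fubini's theorem gives
$$\mathbb E[\eta I(\langle W,a\rangle\le t)]=0\quad\text{for $\nu$-almost every }(a,t).$$
For almost every $a$, right continuity extends this to all $t$, and therefore $\mathbb E[\eta e^{\mathrm i\langle W,a\rangle}]=0$. This expression is continuous in $a$ and $\nu_X\otimes\nu_Z$ has full support, so it vanishes for all $a$.

A finite signed Borel measure on a separable Hilbert space is determined by its Fourier transform. Thus $\mathbb E(\eta\mid W)=0$. Letting $y$ run through a countable orthonormal basis gives $H_0$. ∎

**Proof of Theorem 3.** Under $H_1$, the limit in Theorem 2 is positive by Proposition 1. ∎

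### C. The meaning of assumption (A3)

**Example 1.** *If the remainder in (A3) is only required to be $o(\psi(h))$ for each fixed $z$, then (A1)–(A7) and $h\to0$ can hold with $\mathrm{pMDAD}=0$ and $\limsup_n\mathrm{pMDAD}_n=\infty$ a.s.*

*Construction.* Let $e_0,e_1,\dots$ be orthonormal in an infinite-dimensional $\mathcal Z$. Put $n_t=2^{t^2}$. For $k\ge2$, put
$$T_k=\lceil e^{4^k}\rceil,\qquad J_k=\{T_k+1,\dots,2T_k\},\qquad\rho_k=T_k^{-4},\qquad L_k=n_{2T_k}^3.$$
Cluster $k$ consists of the following disjoint segments:

- the *hubs* $G_t=\{(1/k+\rho_k/t+u)e_0:0\le u\le1/n_t\}$, for $t\in J_k$;
- the *leaves* $\{e_0/k+(\rho_k+u)e_l:0\le u\le2^{-k}/L_k\}$, for $1\le l\le L_k$.

Add a base segment $[-\alpha,0]e_0$, with $\alpha>0$ chosen to make the total length $1$. Let $Z$ be distributed according to length. Take $X=0$ and $Y=\zeta I(Z\text{ lies in a hub})$, where $\zeta$ is independent of $Z$ with density $e^{-|v|}/2$. Take $g=I_{[0,1]}$ and $\psi(h)=h$. Set
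$$h_n=\rho_k\sqrt{1+t^{-2}}+2/n_t\quad\text{if }n=n_t,\ t\in J_k,$$
and $h_n=1/\log n$ for the other $n\ge2$.

*The assumptions.* We have $\mathbb E(Y\mid X,Z)=0$, so $m=0$ and $\mathrm{pMDAD}=0$. Conditions (A1), (A4) and (A7) are immediate. Condition (A2) holds because $\mathbb E|\zeta|^r=\Gamma(r+1)\le r!$. For fixed $z\in S\setminus\{0\}$ and small $h$, $\psi_z(h)$ equals $h$ at an endpoint of a segment and $2h$ elsewhere. Also $\psi_0(h)=h+O(2^{-1/h})$. So (A3) holds pointwise.

Let $\varepsilon=\log n/n$. The base segment gives $e^{\Psi(\varepsilon)}\ge\alpha/(2\varepsilon)$, so (A6) holds with $\epsilon_1=3$. The points of $S$ within $\varepsilon/2$ of the axis $\mathbb Re_0$ can be covered by $O(1/\varepsilon)$ balls. For large $n$, every other point lies in a leaf with $T_k\le n^{1/4}$. There are at most $n^{1/4}2^{12\sqrt n}$ such leaves, each covered by $O(1/\varepsilon)$ balls. Thus $\Psi(\varepsilon)\to\infty$ and $\Psi(\varepsilon)=O(\sqrt n)$. Since $h_n\ge(\log_2n)^{-2}$, (A5) follows.

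*Divergence.* Almost surely, the following hold for all large $t\in\bigcup_kJ_k$, where $k$ is determined by $t\in J_k$.

- The first $n_t$ observations miss every $G_r$ with $r>t$, and the first $n_{t-1}$ miss $G_t$.
- No leaf of cluster $k$ contains two of the first $n_t$ observations.
- These leaves together contain at least $2^{-k-1}n_t$ of the first $n_t$ observations.

Indeed, union bounds and Chebyshev's inequality bound the failure probabilities by $3\cdot4^{-t}$, $1/n_t$ and $2^{k+2}/n_t$, respectively. All three are summable.

Let $E_t$ be the event that exactly one index $j_*\in(n_{t-1},n_t]$ has $Z_{j_*}\in G_t$, and that $Y_{j_*}>4^k$. These events are independent and $P(E_t)\ge e^{-4^k}/12$. Since $|J_k|\ge e^{4^k}$, almost surely infinitely many of them occur. Take a large $t$ for which $E_t$ occurs, and let $n=n_t$.

Each leaf point of cluster $k$ is within $h$ of all of $G_t$. It is farther than $h$ from the other leaves of that cluster, because $h<\sqrt2\rho_k$. It is also farther than $h$ from the earlier hubs of that cluster, because
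$$\rho_k\Big(\sqrt{1+(t-1)^{-2}}-\sqrt{1+t^{-2}}\Big)\ge t^{-7}/2>2/n_t.$$
Moreover, each cluster of index at most $k$ is farther than $h$ from the rest of $S$, and leaves of earlier clusters are farther than $h$ from the axis. It follows that $\hat U_i=-Y_{j_*}/2$ for observations in the leaves of cluster $k$. All other observations outside the hubs have $\hat U_i=0$.

For a hub observation $Z_j$, the hub observations within $h$ of it on one side along the axis are mutual neighbours. Their weights $w_{ij}$ therefore sum to at most $1$. Counting both sides,
$$\frac1n\sum_{i:\,Z_i\text{ in a hub}}|\hat U_i|\le\frac3n\sum_j|Y_j|=O(1)\quad\text{a.s.}$$

Finally, $\theta\to\pi/2$ uniformly over pairs of points in cluster $k$ as $k\to\infty$. By (2.2), the contribution of the leaves to $n^{-1}\sum_i\hat U_is_i$ has norm at least $\tfrac12\cdot2^{-k-1}\cdot4^k/2=2^{k-3}$ for large $k$. By (3.1), $\mathrm{pMDAD}_n\to\infty$ along these sample sizes. ∎
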